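# On the size of the branching tree for the hinge fitting problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The enumerative method of Queiroz, Humes and Júdice fits a hinge function to $n$ points of $\mathbb{R}^d$ by branching over their $V=\Theta(n^d)$ separable partitions. This paper determines how much of the enumeration can be avoided by pruning, when the points are Gaussian and the responses are a hinge plus Gaussian noise. For fixed dimension and fixed positive noise level, the smallest possible tree has order $\sqrt V$, in probability. No branching rule does better. The order is attained by best-first search with branching in the order of the input, provided that the optional variable-fixing step of the method is used. Without this step, both that rule and the default rule of the method generate trees of order $V$. Bounds with explicit dependence on the dimension and the noise are also given.

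**Scope and purpose**

The worst-case bound on a branching tree takes no account of pruning, so it cannot distinguish a good implementation from a bad one. This work gives an average-case analysis for the Hinge Fitting problem. In the Gaussian model considered, a step that was switched off in the original experiments halves the exponent of the tree size.

*MSC:* 62J02; 90C33; 90C57; 60D05

*Keywords:* Hinge functions; Branch-and-bound; Separable partitions; Average-case analysis

## 1. Introduction

A hinge function is the maximum of two affine functions. Fitting such a function to data by least squares is the basic step of the hinging hyperplanes model of Breiman [1]. The problem is nonconvex, and the iterative methods of [1,2] give no guarantee of global optimality.

A global method has been proposed by Queiroz, Humes and Júdice [3]. It assigns data points to the two sides of the hinge, one at a time, and obtains lower bounds by dropping the complementarity constraints of the unassigned points. Only partitions induced by hyperplanes are generated. For $n$ points in general position in $\mathbb{R}^d$ their number is

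$$V=v_d(n)=\sum_{i=0}^{d}\binom{n-1}{i},$$

so the method is polynomial for fixed $d$. The trees observed in [3] are much smaller than this bound, and it is suggested there that their size is $o(v_m(n))$, where $m=d+1$. Since $v_d(n)=o(v_m(n))$ holds automatically for fixed $d$, the effect of pruning is measured here against the smaller number $V$.

This paper asks how small the tree can be, and which parts of the method are needed to make it small. The points are taken to be Gaussian, and the responses are a hinge plus Gaussian noise of relative level $\beta>0$. The noise level and the offset of the hinge are bounded, and $n\geqslant C_0d$ for a sufficiently large constant $C_0$. The number $T$ of nodes then behaves as follows.

(1) Every implementation has $T\geqslant(c\beta^2n/d)^{d/2}$, with probability close to one if $c$ is small and $n$ is large. This holds even if the optimal value is known from the start (Theorem 8).

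(2) Suppose that the search is best-first, that branching follows the order of the input, and that the optional variable-fixing step is used. Then
$$\mathbb{E}T\leqslant(C\beta^2n/\sqrt d)^{d/2}+(C(d+\log n))^{(d+3)/2}.$$
Moreover $\mathbb{E}T=o(V)$ as $n\to\infty$, uniformly in $d\leqslant n/C_0$ (Theorem 11 and Corollary 12).

(3) Suppose that $d$ and $\beta$ are fixed and that the optional step is omitted. Then $T$ has order $V$, both for the input order and for the branching rule used in [3] (Theorem 13).

For fixed $d$ and $\beta$ the best possible tree therefore has order $\sqrt V$, whereas the default settings of [3] save only a constant factor over complete enumeration.

The bounds known for related exact methods in regression are worst-case counts of partitions. Examples are the analysis of piecewise affine identification in [4] and the recent bound on a branching tree for least trimmed squares in [5]. Average tree sizes have been studied for random integer programs [6], where the relaxation is of a different kind.

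The closest earlier idea is the cluster effect of continuous global optimization [7,8]. A bound with first-order accuracy leaves about $\epsilon^{-d/2}$ boxes of width $\epsilon$ around a nondegenerate minimum, which suggests the exponent $d/2$. That analysis does not apply directly here, because the regions are random cones chosen by the branching rule, and the error of the bound depends on which variables have been fixed. The counting in the upper bound follows the random sampling approach of Clarkson and Shor [9].

Section 2 describes the method and gives data on which pruning is ineffective. The random model is introduced in Section 3. The three results above are proved in Sections 4, 5 and 6, and open questions are collected in Section 7.

## 2. The enumerative method and its branching tree

Let $(a_i,b_i)\in\mathbb{R}^d\times\mathbb{R}$, $i=1,\dots,n$, be the data, with the $a_i$ in general position. Let $A$ be the matrix with rows $A_i=(a_i^t,1)\in\mathbb{R}^m$. For $\theta=(x,y)\in\mathbb{R}^{2m}$ write $z=x-y$ and $h_\theta(a)=\max\{(a^t,1)x,\,(a^t,1)y\}$. The Hinge Fitting problem is

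$$\text{(HF)}\qquad F_{\min}=\min_\theta F(\theta),\qquad F(\theta)=\sum_{i=1}^n(h_\theta(a_i)-b_i)^2 .$$

The euclidean norm is denoted by $|\cdot|$, the first $d$ coordinates of $x\in\mathbb{R}^m$ by $\bar x$, and $\max\{t,0\}$ by $t_+$.

### 2.1. Nodes, cones and lower bounds

The hyperplanes $\{z\mid A_iz=0\}$, $i\leqslant k$, form an arrangement $\mathcal{A}_k$ in $\mathbb{R}^m$. It has $2v_d(k)$ cells [10], which are taken to be closed.

A node of the tree is a pair $(I,J)$ of disjoint index sets. Its set of unassigned indices is $K=\{1,\dots,n\}\setminus(I\cup J)$, and its cone is

$$Z(I,J)=\{z\mid A_Iz\geqslant0,\ A_Jz\leqslant0\}.$$

**Definition 1.** An index $i$ is *undecided* on a cone $Z$ if $A_iz$ takes both positive and negative values on $Z$. Otherwise it is *decided*. The set of undecided indices is $U(Z)$.

After elimination of the slack variables, the lower bound of [3] reads

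$$\mathrm{LB}(I,J)=\min\{F_K(\theta)\mid z\in Z(I,J)\},\qquad F_K(\theta)=F(\theta)-\sum_{i\in K}(b_i-h_\theta(a_i))_+^2. \tag{1}$$

An unassigned point thus costs nothing when it lies above the hinge. The method starts from $(\emptyset,\emptyset)$ and maintains an upper bound $\mathrm{UB}\geqslant F_{\min}$. Its steps, numbered as in [3], are the following.

(1) A node is taken from the list of open nodes.

(2) (optional) Every decided index of $K$ is moved to $I$ or $J$, according to its sign.

(3) Problem (1) is solved. If its solution has $F_K(\theta)=F(\theta)$, then UB is replaced by $\min\{\mathrm{UB},\mathrm{LB}\}$. If $\mathrm{LB}\geqslant\mathrm{UB}$, the node is closed.

(4) (optional) UB is improved by heuristics.

(5) The indices of $K$ are examined in an order given by the *branching rule*. Decided indices are moved to $I$ or $J$ until an undecided index $k$ is met. The children $(I\cup\{k\},J)$ and $(I,J\cup\{k\})$ are then created. If $K$ is exhausted, the node is closed.

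An *implementation* is any way of making the choices left open above.

**Lemma 2.** *In every implementation $T\leqslant4V$, the cones of the leaves cover $\mathbb{R}^m$, and each leaf satisfies $\mathrm{LB}(I,J)\geqslant F_{\min}$ when it is closed.*

**Proof.** Moving a decided index does not change the cone, and branching splits the cone into two unions of cells of $\mathcal{A}_n$. Hence the leaves cover $\mathbb{R}^m$, and there are at most $2V$ of them. A leaf has either $\mathrm{LB}\geqslant\mathrm{UB}$ or $K=\emptyset$. □

### 2.2. Data on which pruning is ineffective

Some assumption on the data is needed for any improvement on Lemma 2.

**Proposition 3.** *For $n>d+1$ there are data for which every implementation generates at least $2v_d(n-d-1)$ leaves.*

**Proof.** Let $a_1,\dots,a_m$ be the vertices of a simplex containing the other points. Write $a_i=\sum_{j\leqslant m}\lambda_{ij}a_j$ as a convex combination for $i>m$. Set $b_i=1$ for $i>m$ and $b_j=-\sum_{i>m}\lambda_{ij}$ for $j\leqslant m$.

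Convexity of $h_\theta$ gives $\sum_ib_ih_\theta(a_i)\leqslant0$, so $F_{\min}=F(0)=|b|^2$. If $K$ contains an index $i>m$, then $\mathrm{LB}\leqslant F_K(0)\leqslant|b|^2-1$. By Lemma 2 every leaf assigns all the indices $i>m$, and the leaves cover all the cells defined by these indices. □

## 3. Noisy hinge data

From now on $a_i\sim N(0,I_d)$ and $\varepsilon_i\sim N(0,1)$ are all independent, and

$$b_i=h_{\theta^*}(a_i)+\beta\varepsilon_i,\qquad \theta^*=(x^*,y^*),\qquad z^*=x^*-y^*=(\omega^*,\tau^*),\qquad|\omega^*|=1 .$$

The last condition fixes the scale of the responses. It is assumed throughout that

$$0<\beta\leqslant B,\qquad|\tau^*|\leqslant B,\qquad n\geqslant C_0d,$$

where $B$ is arbitrary and $C_0$ is sufficiently large in terms of $B$. Until Section 6, the letters $c$ and $C$ denote positive constants that depend only on $B$ and may change from line to line. The standard normal density and distribution function are $\phi$ and $\Phi$.

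### 3.1. Probabilistic tools

For a unit vector $w$, the variable $A_iw$ is normal, and either its variance or its squared mean is at least $1/2$. Hence $\mathbb{P}(|A_iw|<t)\leqslant Ct$. Put $\gamma=\Phi(-B)/12$, and fix $\kappa\in(0,1)$ such that

$$\mathbb{P}(|A_iw|<\kappa|w|)\leqslant\gamma/2\qquad\text{for all }w\in\mathbb{R}^m. \tag{2}$$

For $p=(\omega,\tau)$ with $|\omega|=1$, let $W(p)=\{w\in\mathbb{R}^m\mid\bar w\perp\omega\}$. This space has dimension $d$. The variable $A_ip\sim N(\tau,1)$ is independent of the orthogonal projection of $A_i$ on $W(p)$.

Two classical inequalities are used.

*The Vapnik–Chervonenkis (VC) inequality* [11]. Consider a class of sets of VC dimension $O(d)$, such as halfspaces or slabs, and fix $\alpha>0$. The frequencies of these sets in an independent, identically distributed sample of size $N$ are all within $\alpha$ of their probabilities, except with probability $\exp(C_\alpha d-c_\alpha N)$.

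*The Sudakov–Fernique inequality* [12, Theorem 2.2.3]. If two Gaussian processes have the same means, and the increments of the first have variances at most those of the second, then the expected supremum of the first is at most that of the second.

Let $\mathcal{E}$ be the event that the following three properties hold:

- $\|A\|\leqslant4\sqrt n$;
- each side of the hyperplane $\{a\mid(a^t,1)z^*=0\}$ contains at least $6\gamma n$ of the points;
- for every $w$, at most $\gamma n$ indices satisfy $|A_iw|<\kappa|w|$.

The standard bound on the norm of a Gaussian matrix, the VC inequality and (2) give $\mathbb{P}(\mathcal{E})\geqslant1-e^{-cn}$. This event depends only on the points $a_i$.

### 3.2. Cells with a small lower bound

Let $\Delta_\theta\in\mathbb{R}^n$ have entries $h_\theta(a_i)-h_{\theta^*}(a_i)$. Then

$$F(\theta)-F(\theta^*)=|\Delta_\theta|^2-2\beta\varepsilon^t\Delta_\theta,\qquad\text{and on }\mathcal{E},\quad|\Delta_\theta-\Delta_{\theta'}|\leqslant4\sqrt n\,|\theta-\theta'|. \tag{3}$$

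Since $(x,y)$ and $(y,x)$ define the same hinge, the distance to the true hinge is measured by

$$D(\theta)=\min\{1,\ |\theta-(x^*,y^*)|,\ |\theta-(y^*,x^*)|\}.$$

**Lemma 4.** *Let $c_1=\gamma\kappa^2/4$. On $\mathcal{E}$, every $\theta$ and every $K$ with $|K|\leqslant\gamma n$ satisfy*
$$\sum_{i\notin K}\Delta_{\theta,i}^2\geqslant c_1nD(\theta)^2 .$$

**Proof.** At least $6\gamma n$ indices have $h_{\theta^*}(a_i)=A_ix^*$. For some $x'\in\{x,y\}$, at least half of them have $h_\theta(a_i)=A_ix'$. Discard those in $K$ and those with $|A_i(x'-x^*)|<\kappa|x'-x^*|$. At least $\gamma n$ indices remain, so the sum is at least $\gamma\kappa^2n|x'-x^*|^2$. In the same way it is at least $\gamma\kappa^2n|y'-y^*|^2$ for some $y'\in\{x,y\}$.

If $x'=y'$, one of these two distances is at least $|z^*|/2\geqslant1/2$. Otherwise one of them is at least $D(\theta)/\sqrt2$. □

**Lemma 5.** *Fix points $a_i$ for which $\mathcal{E}$ holds. Let $Z$ be a cell of some $\mathcal{A}_k$, and suppose that $K=U(Z)$ has at most $\gamma n$ elements. There is a chi-square variable $X_Z$, with at most $2m+1+|K|$ degrees of freedom, such that*
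$$z\in Z\ \text{ and }\ F_K(\theta)\leqslant F(\theta^*)\quad\Longrightarrow\quad D(\theta)^2\leqslant C\beta^2X_Z/n .$$

**Proof.** Let $\Delta$ be $\Delta_\theta$ with the entries in $K$ replaced by zero. For $i\notin K$, the value $h_\theta(a_i)$ is linear in $\theta$ on $\{z\in Z\}$. Hence $\Delta$ lies in a fixed subspace of dimension at most $2m+1$, consisting of vectors that vanish on $K$. Let $\Pi$ be the orthogonal projection on this subspace, and put $X_Z=|\Pi\varepsilon|^2+|\varepsilon_K|^2$.

The terms of $F_K$ with $i\in K$ are nonnegative, and $F(\theta^*)=\beta^2|\varepsilon|^2$. The hypothesis therefore gives
$$|\Delta|^2\leqslant2\beta\varepsilon^t\Delta+\beta^2|\varepsilon_K|^2\leqslant\tfrac12|\Delta|^2+2\beta^2X_Z .$$
The claim follows from Lemma 4. □

## 4. A lower bound for all implementations

The first lemma shows that a leaf near the true hinge can have only a few unassigned points with large positive noise.

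**Lemma 6.** *Let $0<\delta<1$. With probability at least $1-\delta-e^{-cn}$, the following holds for all implementations and all $w\in\mathbb{R}^m$. If the cone of a leaf contains $z^*+w$, then its set $K$ satisfies*
$$\beta^2\sum_{i\in K}(\varepsilon_i)_+^2\leqslant C\,(n|w|^2+\beta^2d/\delta). \tag{4}$$

**Proof.** Fix points for which $\mathcal{E}$ holds, and define
$$G_\pm=\sup_\theta\,\{\pm2\beta\varepsilon^t\Delta_\theta-c_1n|\theta-\theta^*|^2\}\geqslant0 .$$
By (3), these processes can be compared with $8\beta\sqrt n\,g^t(\theta-\theta^*)-c_1n|\theta-\theta^*|^2$, where $g\sim N(0,I_{2m})$. The supremum of the latter is $16\beta^2|g|^2/c_1$. The Sudakov–Fernique inequality gives $\mathbb{E}G_\pm\leqslant C\beta^2d$. Hence $G_++G_-\leqslant C\beta^2d/\delta$ with probability at least $1-\delta$.

Let $\hat\theta$ solve (HF). The cells of $\mathcal{A}_n$ have no undecided indices. If $D(\hat\theta)=1$, then Lemma 5 gives $X_Z\geqslant cn$ for one of them. There are $2V\leqslant2(en/d)^d$ such cells, and each has $\mathbb{E}e^{X_Z/4}\leqslant2^{m+1}$. This event therefore has probability at most $e^{-cn}$ when $C_0$ is large.

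Outside this event, $D(\hat\theta)=|\hat\theta-\theta^*|$ after possibly exchanging the two pieces of $\hat\theta$. Lemma 4 and (3) then give $F_{\min}\geqslant F(\theta^*)-G_+$.

Now let $\theta=(x^*+w,y^*)$, which is feasible in (1) for the leaf. By (3), $F(\theta)\leqslant F(\theta^*)+Cn|w|^2+G_-$. By Lemma 2, $F_K(\theta)\geqslant F_{\min}$. Therefore
$$\sum_{i\in K}(\beta\varepsilon_i-\Delta_{\theta,i})_+^2=F(\theta)-F_K(\theta)\leqslant Cn|w|^2+G_++G_- .$$
Inequality (4) follows from $(\beta\varepsilon_i)_+^2\leqslant2(\beta\varepsilon_i-\Delta_{\theta,i})_+^2+2\Delta_{\theta,i}^2$ and (3). □

The leaves depend on the data in an arbitrary way. The next lemma bounds their number without any information on their shape. Let $\mathcal{B}_\rho$ be the ball of radius $\rho$ about the origin in $W(z^*)$. An index $i$ *separates* $w$ and $w'$ if $A_i(z^*+w)$ and $A_i(z^*+w')$ have strictly opposite signs.

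**Lemma 7.** *Let $\mathcal{G}$ be a random index set, and let $H(w,w')$ be the number of its indices that separate $w$ and $w'$. Suppose that*
$$\mathbb{E}e^{-H(w,w')}\leqslant e^{-\lambda|w-w'|}\qquad\text{for all }w,w'\in\mathcal{B}_\rho .$$
*Then, with probability at least $1-\delta$, every cover of $z^*+\mathcal{B}_\rho$ by polyhedral cones $Z$ with $|U(Z)\cap\mathcal{G}|\leqslant t$ has at least $\delta e^{-t}(\lambda\rho/d)^d$ members.*

**Proof.** Let $Q$ be the average of $e^{-H(w,w')}$ over $\mathcal{B}_\rho\times\mathcal{B}_\rho$. The integral of $e^{-\lambda|u|}$ over $\mathbb{R}^d$ is $d!\,\lambda^{-d}$ times the volume of the unit ball. Hence $\mathbb{E}Q\leqslant(d/(\lambda\rho))^d$, and $Q\leqslant\delta^{-1}(d/(\lambda\rho))^d$ with probability at least $1-\delta$.

Given a cover with $N$ members, assign each point to the first member that contains it. By the Cauchy–Schwarz inequality, two independent uniform points are assigned to the same member with probability at least $1/N$. In that case $H\leqslant t$. Thus $Q\geqslant e^{-t}/N$. □

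**Theorem 8.** *For each $\delta\in(0,1)$ there is $c_\delta>0$, depending only on $\delta$ and $B$, such that with probability at least $1-\delta-e^{-cn}$ every implementation has*
$$T\geqslant(c_\delta\,\beta^2n/d)^{d/2}.$$

**Proof.** Take $\rho=\beta\sqrt{d/n}\leqslant1$ and $\mathcal{G}=\{i\mid\varepsilon_i\geqslant1\}$. On the event of Lemma 6, each leaf that meets $z^*+\mathcal{B}_\rho$ has at most $t=Cd/\delta$ indices of $\mathcal{G}$ in $K$. It therefore has at most $t$ undecided indices in $\mathcal{G}$.

Let $w,w'\in\mathcal{B}_\rho$. By (2) and Chebyshev's inequality, the three conditions
$$|A_iw|\leqslant3,\qquad|A_iw'|\leqslant3,\qquad|A_i(w-w')|\geqslant\kappa|w-w'|$$
hold together with probability at least $1/2$. The variable $A_iz^*$ is independent of $(A_iw,A_iw')$, and its density is at least $\phi(B+3)$ on $[-3,3]$. So each index, independently of the others, belongs to $\mathcal{G}$ and separates $w,w'$ with probability at least $c|w-w'|$.

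Lemma 7 thus applies with $\lambda=cn$. The number of leaves is at least $\delta e^{-Cd/\delta}(c\beta\sqrt{n/d})^d$, with probability at least $1-2\delta-e^{-cn}$. It remains to replace $\delta$ by $\delta/2$. □

## 5. The tree when step (2) is used

### 5.1. Choice of node and branching rule

The *reference implementation* performs step (2) at every node, always takes an open node with the smallest lower bound, and examines $K$ in increasing order of the indices.

A cell $Z$ of $\mathcal{A}_k$ is called *alive* if $F_{U(Z)}(\theta)\leqslant F(\theta^*)$ for some $\theta$ with $z\in Z$. A cell that contains an alive cell is itself alive, because both its cone and its set of undecided indices are larger. For $k\leqslant k'$, let $N(k,k')$ be the number of cells of $\mathcal{A}_{k'}$ contained in alive cells of $\mathcal{A}_k$.

**Lemma 9.** *The reference implementation branches at most $N(k,k')$ times on indices in $(k,k']$.*

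**Proof.** As long as $\mathrm{UB}>F_{\min}$, some open node contains an optimal solution, so the node taken has $\mathrm{LB}\leqslant F_{\min}$. Once $\mathrm{UB}=F_{\min}$, only nodes with $\mathrm{LB}<F_{\min}$ are branched. In both cases a branched node has $\mathrm{LB}\leqslant F(\theta^*)$.

The branching indices increase along each path. The cone of a node branched on $j+1$ is therefore an alive cell of $\mathcal{A}_j$ that is split by the next hyperplane. For $k\leqslant j<k'$, each such split adds one to the number of cells inside an alive cell of $\mathcal{A}_k$. □

The order of the search was used only to obtain $\mathrm{LB}\leqslant F(\theta^*)$. The bounds below hold for any order if the initial upper bound is at most $F(\theta^*)$.

### 5.2. The cells around a ray

Cells are counted through their extreme rays. For a set $S$ of $d$ indices, let $p=(\omega,\tau)$ be one of the two solutions of $A_Sp=0$, $|\omega|=1$, chosen by a fair coin.

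By rotation invariance, $\omega$ is uniform on the sphere and independent of $\tau$. It is also known that $\tau\sim N(0,1/d)$; see the proof of Theorem 7 in [13]. The distance $\varrho=\min\{1,|p-z^*|,|p+z^*|\}$ consequently satisfies $\mathbb{P}(\varrho\leqslant t)\leqslant(Ct)^d$. For every number $t>0$ it follows that

$$\mathbb{E}\min\{1,(t/\varrho)^{2d}\}=\int_0^1\mathbb{P}\big(\varrho<tu^{-1/(2d)}\big)\,du\leqslant(Ct)^d. \tag{5}$$

Let $2d\leqslant k\leqslant k'\leqslant n$. Given the points and $p$, let $q_S$ be the largest conditional probability of being alive among the cells of $\mathcal{A}_k$ that contain $p$. Every cell of $\mathcal{A}_{k'}$ has an extreme ray, and every such ray lies in $2^d$ cells. Hence

$$\mathbb{E}[N(k,k')1_{\mathcal{E}}]\leqslant2^{d+1}\binom{k'}{d}\max_S\mathbb{E}[q_S1_{\mathcal{E}}]. \tag{6}$$

The first part of the next proof is a localization argument of the kind used for learning halfspaces in [14].

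**Lemma 10.** *Put $\lambda=k\phi(\tau)$ and $\mu=\min\{d^{3/2}/\lambda,\ (n-k+d)/n\}$. Then*
$$\mathbb{E}[q_S1_{\mathcal{E}}\mid p]\leqslant\Big(\frac{C(1+|\tau|)d}{\lambda}\Big)^d+(C\mu)^d+\min\Big\{1,\Big(\frac{\psi}{\varrho}\Big)^{2d}\Big\},\qquad\psi=C\Big(\frac d\lambda+\beta\sqrt\mu\Big).$$

**Proof.** All probabilities and $L^j$ norms $\|\cdot\|_j$ are conditional on $p$. For $i\notin S$ let $\xi_i=A_ip$, and let $\tilde A_i$ be the projection of $A_i$ on $W(p)$. Define
$$Z_p=\{z\mid\xi_iA_iz\geqslant0\text{ for all }i\leqslant k,\ i\notin S\},\qquad R=\sup\{|w|\mid w\in W(p),\ p+w\in Z_p\}.$$
Every cell of $\mathcal{A}_k$ that contains $p$ lies in $Z_p$.

If $R<\infty$, then every element of $Z_p$ has the form $\alpha(p+w)$ with $\alpha\geqslant0$, $w\in W(p)$ and $|w|\leqslant R$. Indeed, suppose that $\alpha p+w\in Z_p$ with $\alpha\leqslant0$. Then $w\in Z_p$, which forces $w=0$ and then $\alpha=0$.

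*The radius.* Let $0<t\leqslant t_0=1/(1+|\tau|)$. On $[-t,t]$ the density of $\xi_i$ is within constant factors of $\phi(\tau)$. The number $N$ of indices $i\leqslant k$, $i\notin S$, with $|\xi_i|<\kappa t$ is therefore binomial with mean at least $c\lambda t$.

Given these indices, the corresponding vectors $\operatorname{sign}(\xi_i)\tilde A_i$ are independent and identically distributed, and each sign has probability at least $c$. By (2), each halfspace $\{u\mid uw\leqslant-\kappa|w|\}$ with $0\neq w\in W(p)$ has probability at least $c$. If $R>t$, one of these halfspaces contains none of the vectors. The VC inequality gives
$$\mathbb{P}(R>t)\leqslant\mathbb{E}e^{Cd-cN}\leqslant e^{Cd-c\lambda t}.$$
Hence $R'=\min\{R,t_0\}$ satisfies $\|R'\|_{2d}\leqslant Cd/\lambda$. By Markov's inequality, $\mathbb{P}(R>t_0)$ is at most the first term of the lemma.

*The undecided indices.* If $R\leqslant t_0$, a cell of $\mathcal{A}_k$ that contains $p$ has at most
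$$M=d+\#\{i>k\mid i\notin S,\ |\xi_i|\leqslant R'|\tilde A_i|\}$$
undecided indices. Since $\mathbb{E}|\tilde A_i|^2=d$, the variable $M-d$ is binomial given $R'$, with mean at most $nR'\sqrt d$. Thus
$$\|M\|_d\leqslant C(d+n\sqrt d\,\|R'\|_d)\leqslant Cnd^{3/2}/\lambda .$$
Also $M\leqslant n-k+d$, so $\|M\|_d\leqslant Cn\mu$. It follows that $\mathbb{P}(M>\gamma n)$ is at most the second term.

*The remaining case.* Suppose that $\mathcal{E}$ holds, $R\leqslant t_0$ and $M\leqslant\gamma n$. Every $\theta$ with $z\in Z_p$ satisfies
$$\varrho\leqslant C(R'+D(\theta)). \tag{7}$$
This is trivial if $D(\theta)\geqslant1/8$. Otherwise $|z-z^*|\leqslant2D(\theta)\leqslant1/4$, after possibly changing the sign of $z^*$. Write $z=\alpha(p+w)$ as above. From $|\bar z|=\alpha(1+|\bar w|^2)^{1/2}$ one obtains $\alpha\geqslant1/2$ and $|\alpha-1|\leqslant2(D(\theta)+R')$. Then (7) follows from $p=z/\alpha-w$.

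Let $X$ be chi-square with $2m+1+M$ degrees of freedom, given the points. By Lemma 5 and (7), $q_S$ is at most the conditional probability that
$$\varrho\leqslant Y,\qquad\text{where }Y=C(R'+\beta\sqrt{X/n}).$$
Since $\|X\|_d\leqslant\|M\|_d+Cd\leqslant Cn\mu$, one has $\|Y\|_{2d}\leqslant\psi$. Markov's inequality gives the third term. □

### 5.3. The number of nodes

**Theorem 11.** *The reference implementation satisfies*
$$\mathbb{E}T\leqslant(C\beta^2n/\sqrt d)^{d/2}+(C(d+\log n))^{(d+3)/2} \tag{8}$$
*and*
$$\mathbb{E}T\leqslant Ce^{-cd}\,V. \tag{9}$$

**Proof.** The number $T$ is one more than twice the number of branchings. The complement of $\mathcal{E}$ contributes at most $4Ve^{-cn}$ to $\mathbb{E}T$, which is absorbed by both bounds when $C_0$ is large.

To prove (8), let $2d\leqslant k<n$ and $k'=\min\{2k,n\}$. The factor before the maximum in (6) is at most $(Ck/d)^d$, and the density of $\tau$ is at most $(C\phi(\tau))^d$. Their product is at most $(C\lambda/d)^d$. The right-hand side of (6) is split into four parts.

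(i) The range $|\tau|>\sqrt{2\log n}$ has probability at most $n^{-d}$. Since $q_S\leqslant1$, it contributes at most $C^d$. In the other three parts $|\tau|\leqslant\sqrt{2\log n}$, and Lemma 10 is used.

(ii) The first two terms of the lemma contribute at most
$$C^d\int_{|\tau|\leqslant\sqrt{2\log n}}\big((1+|\tau|)^d+d^{d/2}\big)\,d\tau\leqslant\sqrt{\log n}\,(C(d+\log n))^{d/2}.$$

(iii) If $|\tau|>B+3$, then $\varrho=1$ and the third term is at most $\psi^d$. Moreover
$$(\lambda\psi/d)^d\leqslant C^d+(C\beta^2k\phi(\tau)/\sqrt d)^{d/2}.$$
Integration over $\tau$ gives a contribution of at most $C^d\sqrt{\log n}+(C\beta^2k/\sqrt d)^{d/2}$.

(iv) If $|\tau|\leqslant B+3$, then $\psi\leqslant C(d/k+\beta d^{3/4}/\sqrt k)$. By (5), the third term contributes at most $C^d+(C\beta^2k/\sqrt d)^{d/2}$.

Altogether,
$$\mathbb{E}[N(k,k')1_{\mathcal{E}}]\leqslant(C\beta^2k/\sqrt d)^{d/2}+\sqrt{\log n}\,(C(d+\log n))^{d/2}.$$
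There are fewer than $4^d$ branchings on the indices up to $2d$. Summing over $k=2d,4d,8d,\dots$ and using Lemma 9 proves (8).

To prove (9), let $\zeta>0$ be a small constant. Take $C_0\geqslant1/\zeta$ and $k=\lfloor(1-\zeta)n\rfloor$. The number of branchings on indices up to $k$ is at most
$$2v_d(k)\leqslant4\binom{k-1}{d}\leqslant4(1-\zeta)^dV .$$
For $|\tau|\leqslant B+3$ one has $d/\lambda\leqslant C\zeta$ and $\mu\leqslant3\zeta$, where $C$ does not depend on $\zeta$. Also $\mathbb{P}(|\tau|>3)\leqslant8^{-d}$. Lemma 10 and (5) give
$$\mathbb{E}[q_S1_{\mathcal{E}}]\leqslant8^{-d}+(C\sqrt\zeta)^d\leqslant2\cdot8^{-d}$$
when $\zeta$ is small enough. Since $\binom nd\leqslant V$, inequality (6) yields $\mathbb{E}[N(k,n)1_{\mathcal{E}}]\leqslant4^{1-d}V$. Lemma 9 completes the proof. □

**Corollary 12.** *For the reference implementation, $\mathbb{E}T/V\to0$ as $n\to\infty$, uniformly in $1\leqslant d\leqslant n/C_0$. For fixed $d$ and $\beta>0$, both its tree and the smallest tree over all implementations have size $\Theta(n^{d/2})=\Theta(\sqrt V)$, in expectation and in probability.*

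**Proof.** The first claim follows from (9) for large $d$ and from (8) for bounded $d$. The second follows from Theorem 8, (8) and Markov's inequality. □

## 6. The tree when step (2) is omitted

The experiments in [3] omit step (2). Their branching rule, called here the *default rule*, examines $K$ in decreasing order of the products of the complementary slack variables. At a solution $(x,y)$ of (1), these products are

$$g_i=(b_i-A_ix)_+\,(b_i-A_iy)_+ .$$

Decided indices are still fixed in step (5), but only if they are examined before every undecided index. The proof below shows that a single undecided point with a large response keeps a positive fraction of the data unassigned.

**Theorem 13.** *Fix $d$, $\beta>0$ and $\theta^*$. Suppose that step (2) is omitted, and that $K$ is examined either by the default rule or in increasing order of the indices. For each $\delta\in(0,1)$ there is $c>0$ such that, for all large $n$,*
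$$\mathbb{P}(T\geqslant cV)\geqslant1-\delta .$$
*This holds for any order of the search, any upper bounds, and any choice among ties and among the solutions of* (1).

**Proof.** Constants may now depend on $d$, $\beta$, $\theta^*$ and $\delta$. The default rule is considered first.

Put $\ell=|\tau^*|+1$, and call an index $i$ a *target* if $|a_i|\leqslant2\ell$ and $1\leqslant\varepsilon_i\leqslant2$. By the law of large numbers and the VC inequality, there is $\eta>0$ such that the following properties hold with probability tending to one.

(a) $|b|^2\leqslant Cn$.

(b) Every closed halfspace that meets the ball $|a|\leqslant4\ell$ contains at least $cn$ of the points.

(c) Every closed halfspace that meets the ball $|a|\leqslant\ell$ contains at least $2\eta n$ targets.

(d) $|A_Ix|^2\geqslant cn|x|^2$ for all $x$ and all $I$ with $|I|\geqslant\eta n/2$.

For (d), one chooses $t>0$ so small that, for every $x$, at most $\eta n/4$ indices satisfy $|A_ix|<t|x|$.

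*Bounds on the relaxed solutions.* At every node $\mathrm{LB}\leqslant F_K(0)\leqslant|b|^2$. A solution $(x,y)$ of (1) therefore has $|(Ax-b)_+|\leqslant|b|$, so $|(Ax)_+|\leqslant2|b|$, and likewise for $y$. By (a) and (b) there is $C_1$ such that
$$(a^t,1)x\leqslant C_1,\qquad(a^t,1)y\leqslant C_1\qquad\text{for }|a|\leqslant4\ell. \tag{10}$$
Increase $C_1$ so that all targets have $b_i\leqslant C_1$.

If $|I|\geqslant\eta n/2$, then (a), (d) and $|A_Ix-b_I|\leqslant|b|$ give $|(a^t,1)x|\leqslant C_2$ for $|a|\leqslant2\ell$. The same holds for $y$ if $|J|\geqslant\eta n/2$. Define
$$\mathcal{G}=\{j\mid|a_j|\leqslant\ell,\ b_j>3C_1+4C_2\}.$$

*Comparison of the products.* Fix a node and an index $j\in\mathcal{G}$. Write $u_i=b_i-A_ix$ and $u_i'=b_i-A_iy$. By (10), $u_j$ and $u_j'$ are positive. Every target $i$ has $b_i<b_j$, so
$$\frac{u_i}{u_j}+\frac{u_i'}{u_j'}<2-(a_i-a_j)^t\Big(\frac{\bar x}{u_j}+\frac{\bar y}{u_j'}\Big).$$
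The right-hand side is at most $2$ on a closed halfspace that contains $a_j$. By (c) and the arithmetic–geometric mean inequality,
$$\text{at least }2\eta n\text{ targets satisfy }g_i<g_j. \tag{11}$$

Next, the affine function $C_1-(a^t,1)y$ is nonnegative for $|a|\leqslant4\ell$. Its values on the ball $|a|\leqslant2\ell$ therefore differ by a factor of at most $3$. For every target $i$,
$$u_i'\leqslant C_1-A_iy\leqslant3(C_1-A_jy)\leqslant3u_j'.$$
If $|I|\geqslant\eta n/2$, then also $u_i\leqslant C_1+C_2<u_j/3$, and so $g_i<g_j$. The case $|J|\geqslant\eta n/2$ is symmetric. Thus
$$\text{if }|I\cup J|\geqslant\eta n,\text{ all targets satisfy }g_i<g_j. \tag{12}$$

*The leaves.* Suppose that some $j\in\mathcal{G}$ is undecided at a leaf. Then $j$ is undecided at all ancestors of the leaf, so only indices with $g_i\geqslant g_j$ leave $K$ there. The leaf itself was closed in step (3).

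Consider the last proper ancestor at which problem (1) is solved with $|I\cup J|<\eta n$. By (11), its child on the path has at least $\eta n$ targets in $K$. By (12), no later ancestor removes any of them. The leaf therefore has at least $\eta n$ targets in $K$. This is also true if the leaf is the root.

For such a leaf, the left-hand side of (4) is at least $\beta^2\eta n$. Choose a constant $\rho\leqslant1/4$ so small that this contradicts (4) for $|w|\leqslant\rho$ and large $n$. On the event of Lemma 6, no leaf that meets $z^*+\mathcal{B}_\rho$ then has an undecided index in $\mathcal{G}$.

*The count.* Let $w,w'\in\mathcal{B}_\rho$, and let $a_i^\perp$ be the component of $a_i$ orthogonal to $\omega^*$. If $i$ separates $w,w'$ and $|a_i^\perp|\leqslant1/2$, then $|a_i|\leqslant\ell$. Given such a point, $i$ belongs to $\mathcal{G}$ with probability at least $c$. Integrating over $A_iz^*$ shows that $i$ belongs to $\mathcal{G}$ and separates $w,w'$ with probability at least
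$$c\,\mathbb{E}\big[\,|A_i(w-w')|\;1_{\{|a_i^\perp|\leqslant1/2\}}\big]\geqslant c|w-w'|.$$
The last inequality holds because the expectation is a norm on $W(z^*)$. Lemma 7, with $\lambda=cn$ and $t=0$, gives $T\geqslant cn^d$. Applying Lemmas 6 and 7 with $\delta/3$ yields the stated probability.

For the increasing order, take $\mathcal{G}=\{j\mid j\leqslant n/2\}$. If an index of $\mathcal{G}$ is undecided at a leaf, then all indices above $n/2$ are still in $K$. With probability tending to one, $\sum_{i>n/2}(\varepsilon_i)_+^2\geqslant n/5$. This again contradicts (4) for small $\rho$, and Lemma 7 applies as before. □

## 7. Conclusion and future work

For Gaussian points and noisy hinge responses in fixed dimension, the smallest tree of the enumerative method has the order of the square root of the number of separable partitions. With best-first search and branching in the order of the input, step (2) reduces the tree from order $n^d$ to order $n^{d/2}$, at the cost of at most $2n$ linear programs per node. Within this branching scheme, a smaller exponent would require a stronger lower bound than (1).

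These results concern large samples. They do not conflict with the finding in [3] that omitting step (2) saves time on problems with at most 75 points.

Three questions remain open. For growing dimension, the lower bound of Theorem 8 and the main term of (8) differ by a factor $C^dd^{d/4}$. It is not proved here that the default rule attains order $\sqrt V$ when it is combined with step (2). Finally, the trees for the $l_1$ error and for maxima of more than two affine functions have not been analyzed.
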